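# A Short Proof of the Regret Bound for BubbleRank

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the analysis of BubbleRank, an algorithm of Li et al. that safely improves a ranked list from clicks by exchanging neighboring items. Its regret is known to be bounded linearly in the number of incorrectly-ordered pairs in the initial list. We give a short, elementary proof of this bound. A betting argument shows that every pair of items is decided correctly within a fixed number of comparisons, and the rest is deterministic counting. Optional stopping and Markov's inequality are the only probabilistic tools. The algorithm and the assumptions are unchanged. The leading constant drops from $180$ to $66$, and the additive term from $\delta^{1/2}K^3n^2$ to $\delta K^3n^2$.

## 1 INTRODUCTION

A system that learns to rank from clicks has to experiment on its users, and badly ordered lists can drive them away. Li et al. [7] proposed BubbleRank to limit this risk. It starts from a given list, perturbs only neighboring items, and keeps a change only when the clicks clearly support it. Their main theorem bounds its regret in a broad class of click models.

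The proof in [7] rests on seven lemmas and is indirect. It converts regret into expected click differences, and these into observed click differences. It then bounds the latter through a concentration inequality for the steps in which exactly one item of a pair is clicked.

This paper makes three contributions. First, we bound directly how long a pair can remain undecided. A single family of supermartingales gives this bound and also excludes wrong decisions. Second, we derive the regret bound from it by counting, with no conversion between regret and clicks. Third, we obtain smaller constants in the regret bound and a smaller failure probability in the safety guarantee.

## 2 BACKGROUND

This section recalls the setting of [7]. We write $[n]=\{1,\dots,n\}$.

### 2.1 CLICK MODELS

There are $K\ge2$ items, and a *list* $\mathcal R$ is an ordering of all of them. Its item at position $k$ is $\mathcal R(k)$, and position $1$ is the top. Item $i$ has *attraction probability* $\alpha(i)$, and position $k$ of $\mathcal R$ has *examination probability* $\chi(\mathcal R,k)$. The expected number of clicks on $\mathcal R$ is
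$$r(\mathcal R)=\sum_{k=1}^K\chi(\mathcal R,k)\,\alpha(\mathcal R(k))\in[0,K].$$
The cascade and position-based models both have this form. As in [7], we take $\alpha(1)>\dots>\alpha(K)>0$ and set $\mathcal R^*=(1,\dots,K)$.

### 2.2 STOCHASTIC CLICK BANDIT

In a stochastic click bandit [12], the learner displays a list $\mathcal R_t$ at time $t$ and sees which items are clicked. Let $C_t(i)\in\{0,1\}$ indicate a click on item $i$. We use one property of the model: given the past and $\mathcal R_t$, position $k$ is clicked with probability $\chi(\mathcal R_t,k)\alpha(\mathcal R_t(k))$. Clicks on different positions may be dependent. The *expected regret* is
$$R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{\mathcal R}r(\mathcal R)-r(\mathcal R_t)\Big).$$

## 3 ONLINE LEARNING TO RE-RANK

In re-ranking, the learner is handed an initial list $\mathcal R_0$. We measure the quality of a list $\mathcal R$ by its set $\mathcal V(\mathcal R)$ of *incorrectly-ordered pairs*, the pairs $i<j$ with $j$ above $i$. Let $\mathcal V_0=\mathcal V(\mathcal R_0)$.

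### 3.1 ALGORITHM

We restate Algorithm 1 of [7]. Fix $\delta\in(0,1)$ and let $\beta=\log(1/\delta)$. BubbleRank keeps a *base list* $\bar{\mathcal R}_t$, with $\bar{\mathcal R}_1=\mathcal R_0$. It also keeps scores $s_t(i,j)=-s_t(j,i)$ and counts $m_t(i,j)=m_t(j,i)$, all zero at $t=0$. We write
$$i\succ_t j\quad\text{if}\quad s_t(i,j)>2\sqrt{\beta\,m_t(i,j)}.$$
At most one of $i\succ_tj$ and $j\succ_ti$ holds, and neither holds at $t=0$.

For $k\in[K-1]$, *slot* $k$ consists of positions $k$ and $k+1$. It is *active* at time $t$ if $k+t$ is odd, so active slots are disjoint. Two items are *compared* at time $t$ if they fill an active slot of $\bar{\mathcal R}_t$. Step $t$ has three parts.

1. **Randomize.** Take each compared pair, with $i$ above $j$. Unless $i\succ_{t-1}j$, exchange the two items according to an independent fair coin. Display the resulting list $\mathcal R_t$.
2. **Update.** For each compared pair $(i,j)$, in both orders, add $C_t(i)-C_t(j)$ to its score and $|C_t(i)-C_t(j)|$ to its count.
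3. **Sweep.** Start from $\bar{\mathcal R}_t$ and visit slots $1,\dots,K-1$ in turn. If the visited slot holds $i$ above $j$ and $j\succ_ti$, exchange them. The result is $\bar{\mathcal R}_{t+1}$.

## 4 THEORETICAL ANALYSIS

Section 4.1 states the regret bound and Section 4.2 the safety guarantee. Section 4.3 compares our argument with the original one. Section 4.4 proves the bound from three lemmas, whose proofs are in Appendix A.

### 4.1 REGRET BOUND

The assumptions are those of [7].

**Assumption 1.** For all lists $\mathcal R,\mathcal R'$ and all positions $k$:

- **A1.** $r(\mathcal R)\le r(\mathcal R^*)$.
- **A2.** If $\mathcal R$ and $\mathcal R'$ have the same set of items above position $k$, then $\chi(\mathcal R,k)=\chi(\mathcal R',k)$.
- **A3.** $\chi(\mathcal R,k)\ge\chi(\mathcal R,\ell)$ for $\ell>k$.
- **A4.** If $\mathcal R'$ is $\mathcal R$ with positions $k<\ell$ exchanged, then $\alpha(\mathcal R(k))\le\alpha(\mathcal R(\ell))\iff\chi(\mathcal R,\ell)\ge\chi(\mathcal R',\ell)$.
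- **A5.** $\chi(\mathcal R,k)\ge\chi(\mathcal R^*,k)$.

Let $\Delta_{ij}=\alpha(i)-\alpha(j)$ and $\Delta_{\min}=\min_{i<j}\Delta_{ij}$. Let $\chi_{\max}=\chi(\mathcal R^*,1)$ and $\chi_{\min}=\chi(\mathcal R^*,K)$. By A5 and A3, every examination probability is at least $\chi_{\min}$. We take $\chi_{\min}>0$, since otherwise the bound is vacuous.

**Theorem 1.** *Under Assumption 1, for every $\delta\in(0,1)$ and $n\ge1$, BubbleRank satisfies*
$$R(n)\le66K\,\frac{\chi_{\max}}{\chi_{\min}}\,\frac{K-1+2|\mathcal V_0|}{\Delta_{\min}}\log(1/\delta)+\delta K^3n^2 .$$

Theorem 1 of [7] is this statement with $180$ in place of $66$ and with last term $\delta^{1/2}K^3n^2$, so it follows at once.

### 4.2 SAFETY

The same analysis recovers the safety guarantee of [7, Lemma 2], again with $\delta$ in place of $\delta^{1/2}$.

**Lemma 2.** *With probability at least $1-\delta K^2n$, we have $|\mathcal V(\mathcal R_t)|\le|\mathcal V_0|+K/2$ for all $t\in[n]$.*

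*Proof.* On the event of Lemma 5, every exchange in a sweep removes one incorrectly-ordered pair and creates none. Randomization exchanges at most $K/2$ disjoint pairs of neighbors, and each creates at most one. ∎

### 4.3 DISCUSSION

The main change from [7] is the quantity that we bound. Their proof bounds the final score of a pair, whereas Lemma 5 bounds the number of comparisons before the pair is decided, ties included. This is possible because our supermartingale has a factor that grows with every comparison. Lemma 5 replaces Lemmas 7–9 of [7] and the conversion from regret to clicks in their main proof. It needs no conditioning on the absence of a tie, no Azuma–Hoeffding inequality, and no estimate of how far a score overshoots its threshold. On the deterministic side, one telescoping sum (Lemma 4) replaces their Lemmas 3–5.

Two delicate steps also disappear. The original proof conditions on the whole sequence of counts, although later counts depend on earlier clicks. It also replaces conditional expectations by realized values on an event that depends on the whole run. Our proof conditions only on the past, and its regret accounting holds path by path.

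The pseudocode in [7] updates the statistics of every compared pair, and we have followed it. Their Lemma 7 instead treats the statistics as frozen once a pair is no longer randomized. Our proof covers that variant too, if "compared" is read as "randomized". The lemmas are unaffected. In Section 4.4, an open pair has then never been decided, so it was randomized at every earlier active step of its spell.

### 4.4 PROOF OF THEOREM 1

The regret never exceeds $Kn$. If $\delta>1/e$, then $\delta K^3n^2\ge Kn$ and there is nothing to prove. So let $\beta\ge1$.

Let $N_t(i,j)$ be the number of times that $i$ and $j$ are compared in steps $1,\dots,t$, and let
$$T_{ij}=\frac{32\beta}{\chi_{\min}\Delta_{ij}^2}.$$
Let $\mathcal E$ be the event that, for all $i<j$ and $0\le t\le n$,

- **(a)** $j\succ_ti$ does not hold, and
- **(b)** if $N_t(i,j)>T_{ij}$, then $i\succ_tj$.

By Lemma 5, $\mathcal E$ fails with probability at most $\delta K^2n$. This contributes at most $\delta K^3n^2$ to $R(n)$. From now on, suppose that $\mathcal E$ holds.

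Call a pair $i<j$ *open* at time $t$ if it fills a slot of $\bar{\mathcal R}_t$ and $i\succ_{t-1}j$ does not hold. By A1 and Lemma 4, the regret at time $t$ is
$$r(\mathcal R^*)-r(\mathcal R_t)\le K\chi_{\max}G_t,\qquad\text{where}\quad G_t=\sum_{(i,j)\text{ open at }t}\Delta_{ij}.\tag{1}$$

For each slot, split $[n]$ into *spells*, the maximal intervals during which that slot of the base list holds the same unordered pair. By (a), every exchange in a sweep reduces the number of incorrectly-ordered pairs by one, so there are at most $|\mathcal V_0|$ such exchanges. An exchange in slot $k$ changes the unordered pair only in slots $k-1$ and $k+1$. Hence there are at most $K-1+2|\mathcal V_0|$ spells in total.

Consider a spell with pair $i<j$. The pair is compared at every second step, so it has been compared at least $(q-2)/2$ times before the $q$-th step of the spell. If it is open at that step, then (b) gives $q\le2T_{ij}+2$. The spell therefore contributes at most
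$$(2T_{ij}+2)\Delta_{ij}\le\frac{64\beta}{\chi_{\min}\Delta_{\min}}+2\le\frac{66\beta}{\chi_{\min}\Delta_{\min}}$$
to $\sum_tG_t$. Multiplying by the number of spells and by $K\chi_{\max}$ gives the first term of the theorem. ∎

## 5 RELATED WORK

The closest work is that of Li et al. [7], which also appears in the thesis [6]. We know of no other proof of their bound. Three of our ingredients come from it: telescoping attraction probabilities along a list (their Lemma 3), the count $K-1+2|\mathcal V_0|$ (their Lemma 6), and the fact that the better item of a randomized pair is examined at least as often (their Lemma 8). Our Lemma 3 proves a property of the sweep that they use implicitly.

Several other ranking algorithms use the same pairwise scores. The analysis of TopRank [5] also passes from regret to scores, which it controls by a self-normalized inequality conditioned on the absence of ties. De la Peña and Zou [2] refine that inequality by the method of mixtures. UniRank [3] is analyzed as a unimodal bandit. Shiino et al. [9] extend BubbleRank to unranked items, rely on Lemma 9 of [7], and study the regret empirically. None of these papers reproves the bound for BubbleRank.

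The method of Lemma 5 is testing by betting, which goes back to Ville [10]; see Shafer [8] and Waudby-Smith and Ramdas [11]. Khosravi and Huo [4] use pairwise bets over a set of stakes to build confidence sequences for ranks. Bounding a product from below through $\log(1+x)\ge x-x^2$ is familiar from the Prod algorithm [1]. We claim none of these tools. Here the bets appear only in the analysis, where they establish both the correctness and the speed of the test that BubbleRank already uses.

## 6 CONCLUSIONS

The regret bound for BubbleRank is the product of three quantities: the number of spells, the time for which a pair stays open in a spell, and the cost of an open pair per step. Only the second requires probability. We have not tried to improve the dependence on $K$. Charging every open pair at all $K$ positions, as (1) does, may be wasteful over a whole run, and we leave this question open.

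## A LEMMAS

**Lemma 3.** *If $i\succ_tj$, then $i$ is above $j$ in $\bar{\mathcal R}_{t+1}$.*

*Proof.* We use induction on $t$, and the case $t=0$ is vacuous. Call a pair *misplaced* if $i\succ_tj$ but $j$ is above $i$. Only compared pairs change their statistics at time $t$. By induction, the misplaced pairs of $\bar{\mathcal R}_t$ therefore fill active slots, which are disjoint. The sweep exchanges only misplaced neighbors, and each exchange repairs that pair and changes the order of no other. So every misplaced pair is still in its slot when the sweep arrives, and is repaired there. ∎

**Lemma 4.** *Inequality (1) holds at every time $t$.*

*Proof.* Fix a position $k$. The items $1,\dots,k$ cannot all lie above position $k$ in $\bar{\mathcal R}_t$, so some item $i\le k$ lies at position $k$ or below. The item $\mathcal R_t(k)$ lies within one position of $k$ in $\bar{\mathcal R}_t$. Walk along $\bar{\mathcal R}_t$ from $\mathcal R_t(k)$ to $i$. Either every step goes down, or the walk is a single step up from position $k+1$ to $k$, across a randomized pair.

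Any step that increases the attraction probability crosses an open pair. For a step down this follows from Lemma 3, and for the step up from the randomization rule. Hence
$$\alpha(k)-\alpha(\mathcal R_t(k))\le\alpha(i)-\alpha(\mathcal R_t(k))\le G_t.$$
By A5 and then A3,
$$r(\mathcal R^*)-r(\mathcal R_t)\le\sum_{k=1}^K\chi(\mathcal R^*,k)\big(\alpha(k)-\alpha(\mathcal R_t(k))\big)\le K\chi_{\max}G_t.\qquad∎$$

**Lemma 5.** *For every $\delta\in(0,1)$, the event $\mathcal E$ of Section 4.4 has probability at least $1-\delta K^2n$.*

*Proof.* Fix $i<j$ and drop the pair from the notation. Since $\binom K2(n+1)\le K^2n$, it suffices to show that (a) or (b) ever fails for this pair with probability at most $(n+1)\delta$. Both hold at time $0$. Let $\tau$ be the first time at which one of them fails, with $\tau=n$ if neither does.

Let $\mathbb E_{t-1}$ denote expectation given steps $1,\dots,t-1$. These steps determine the indicator $I_t$ that the pair is compared at time $t$. Put
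$$\gamma=\frac\Delta4,\qquad\mu=\frac{\chi_{\min}\Delta}2,\qquad z_t=I_t\big(C_t(i)-C_t(j)\big),\qquad y_t=z_t-\gamma|z_t|.$$
Then $s_t$, $m_t$ and $N_t$ are the partial sums of $z_t$, $|z_t|$ and $I_t$.

*Drift.* We claim that $\mathbb E_{t-1}[y_t]\ge\mu I_t$ when $t\le\tau$. This is trivial if $I_t=0$. Otherwise, let $\chi_i$ and $\chi_j$ be the examination probabilities of the positions of $i$ and $j$ in $\mathcal R_t$, averaged over the coins of step $t$. We have $\chi_i\ge\chi_j$ in both possible cases.

- If the pair is not randomized, then $i$ is the upper item, because (a) holds at time $t-1$. So A3 applies.
- If it is randomized, fix all other coins. By A2, the upper position is examined with the same probability in both orders. By A4, the lower position is at least as likely to be examined when it holds $i$ as when it holds $j$. The two orders are equally likely.

Using $|z_t|\le C_t(i)+C_t(j)$ and $\alpha(i)+\alpha(j)\le2$, we get the claim:
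$$\mathbb E_{t-1}[y_t]\ge(1-\gamma)\chi_i\alpha(i)-(1+\gamma)\chi_j\alpha(j)\ge\chi_i(\Delta-2\gamma)\ge\mu.$$

*Betting against $i$.* For a stake $\lambda\in(0,1/2]$, define the wealth
$$W_t(\lambda)=\prod_{u=1}^te^{\lambda\mu I_u}(1-\lambda y_u).$$
All factors are positive. When $t\le\tau$, the $t$-th factor has conditional mean at most $e^{\lambda\mu I_t}(1-\lambda\mu I_t)\le1$. So $W_{\min\{t,\tau\}}(\lambda)$ is a supermartingale, and $\mathbb E[W_\tau(\lambda)]\le1$. By Markov's inequality,
$$\mathbb P\big(\log W_\tau(\lambda)>\beta\big)\le\delta.\tag{2}$$

Next, $\log(1-\lambda y_u)\ge-\lambda y_u-\lambda^2|z_u|$. For $z_u=0$, both sides vanish. For $z_u=1$, use $\log(1+x)\ge x-x^2$ on $[-1/2,0]$. For $z_u=-1$, use $\log(1+x)\ge x-x^2/2$ on $[0,\infty)$ and $(1+\gamma)^2\le2$. Summing over $u\le\tau$ gives
$$\log W_\tau(\lambda)\ge\lambda\mu N_\tau-\lambda s_\tau+\lambda(\gamma-\lambda)m_\tau.\tag{3}$$

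*A failure makes some wealth large.* Consider the deterministic set of at most $n+1$ stakes
$$\Lambda=\{\gamma/2\}\cup\big\{\sqrt{\beta/m}:m\in[n],\ m>4\beta\big\}\subset(0,1/2].$$

If (a) fails at $\tau$, then $m_\tau\ge-s_\tau>2\sqrt{\beta m_\tau}$, and so $m_\tau>4\beta$. For $\lambda=\sqrt{\beta/m_\tau}\in\Lambda$, inequality (3) gives
$$\log W_\tau(\lambda)\ge-\lambda s_\tau-\lambda^2m_\tau>2\beta-\beta=\beta.$$

If (b) fails at $\tau$, then $N_\tau>T_{ij}$ and $s_\tau\le2\sqrt{\beta m_\tau}$. Take $\lambda=\gamma/2$. Then $\lambda(\gamma-\lambda)=\lambda^2$, and $\lambda s_\tau\le\lambda^2m_\tau+\beta$ by the AM–GM inequality. So (3) gives
$$\log W_\tau(\lambda)\ge\lambda\mu N_\tau-\beta=\frac{\chi_{\min}\Delta^2}{16}N_\tau-\beta>\beta.$$

In either case $\log W_\tau(\lambda)>\beta$ for some $\lambda\in\Lambda$. By (2) and a union bound over $\Lambda$, this has probability at most $(n+1)\delta$. ∎
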